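# Multirate stochastic gradient descent at the optimal rate for multiscale losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Multirate gradient descent exploits a Hessian whose eigenvalues form widely separated groups, but its convergence theorem requires exact gradients. This paper treats sampled gradients, whose noise grows with the error that the large steps create. For any number of eigenvalue groups, we construct predetermined learning rates and batch sizes with which plain stochastic gradient descent attains any fixed fraction of the optimal exact-gradient convergence exponent. The average batch size is a constant multiple of the relative noise variance. The constant does not depend on the number of groups, their condition numbers, or the gaps between them. The numbers of steps and of gradient samples are both optimal, up to absolute constants, among linear-span methods. We also give extensions to convex losses with coupled scales.

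## 1 Introduction

The features of a dataset often vary on very different scales in different directions. He, Liu and Tsai (2024) showed that the gradients and Hessians of the loss inherit these scales, and they proposed multirate gradient descent (MrGD), which uses one learning rate per scale. Their main theorem concerns a quadratic loss with $m$ groups of eigenvalues. Suppose each group has condition number $\kappa_c$ and consecutive groups differ in scale by a factor $r\ll1$. Then a cycle of $O((\kappa_c|\log r|)^{m-1})$ exact gradient steps contracts the error by $1-\Omega(1/\kappa_c)$.

A loss defined by data is normally minimized with sampled gradients, and this creates a difficulty for multirate schemes. A step suited to the smallest scale multiplies the error at the largest scale by about $r^{1-m}$. With exact gradients, later steps undo this growth. Sampling noise, however, is proportional to the current error, and it passes the amplified error to all the other scales. How many samples does a multirate scheme need to keep its speed?

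We show that, on average, it needs only enough to make the relative noise a small constant. The contributions are as follows.

1. We construct a multirate stochastic gradient descent scheme (MrSGD) without momentum. It attains any fixed fraction of the optimal exact-gradient exponent, with constants independent of the spectrum (Theorem 3.1).
2. We prove matching lower bounds on steps and on samples for linear-span methods (Theorem 3.3).
3. For least squares in dimension $d$ with bounded kurtosis and fixed $m$, we obtain the sample bound $O(d\,\kappa_c^{m/2}|\log r|^{m-1}\log\frac1\varepsilon)$ with $O(d)$ memory. The best earlier multiscale bound known to us is at least of order $d\,\kappa_c^{2m+1}|\log r|^{2m-1}\log^2\frac1\varepsilon$, and it needs an independence assumption that we remove.
4. We extend the scheme to noisy labels and to convex losses with coupled scales, with no error floor (Section 3.2).

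### 1.1 Related Work

**Clustered spectra with exact gradients.** The best rate of a polynomial iteration on a given spectral set is classically described by a Green function (Driscoll, Toh and Trefethen, 1998). Oymak (2021) and Goujaud et al. (2022) exploit a spectral gap with cyclic learning rates.

The closest work is Kelner et al. (2022). For sums of non-interacting convex functions, their accelerated Big-Step-Little-Step method (AcBSLS) has complexity equal to the product of the square roots of the local condition numbers, up to logarithms. They also prove a nearly matching lower bound. Thus the exact-gradient rate below is not new. What is new is that it survives sampling at the optimal cost.

**Stable orderings of large learning rates.** Lebedev and Finogenov (1971) and Agarwal, Goel and Zhang (2021) order Chebyshev steps so that products of consecutive steps stay controlled. Reichel (1991) uses Leja points for general sets. Pronzato and Zhigljavsky (2011) and Altschuler and Parrilo (2024) take inverse learning rates with the arcsine distribution.

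From this line of work we borrow equilibrium measures, equidistributed sequences of steps, and the strategy of bounding consecutive products. The nesting of small steps between large ones follows Kelner et al.

**Stochastic gradients.** Momentum accelerates SGD under multiplicative noise (Jain et al., 2018; Vaswani, Bach and Schmidt, 2019). See Bollapragada, Chen and Ward (2022) and Garg and Dereziński (2026) for minibatches, and Chen, Ding and Fang (2026) for generalized linear models. These guarantees are not designed to exploit gaps between eigenvalue groups. The StochBSLS method of Kelner et al. (2022, Theorem 1.8) does exploit them, and it is our main point of comparison.

## 2 The loss and its stochastic gradients

Let $A$ be a symmetric positive definite $d\times d$ matrix, and write $\|v\|_A^2=v^TAv$.

**Assumption 2.1.** The eigenvalues of $A$ lie in a known set
$$\mathcal S=\bigcup_{i=1}^m[\sigma_i/\kappa_i,\ \sigma_i],\qquad \sigma_1>\dots>\sigma_m>0,$$
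where the intervals are disjoint and $\kappa_i\ge2$. The decay rates are $r_i=\sigma_{i+1}/\sigma_i$.

Narrower groups can be widened to ratio 2, and merged if they then meet. We do not require the $r_i$ to be small.

Let $G_{\mathcal S}$ be the Green function of $\mathbb C\setminus\mathcal S$ with pole at infinity, and put
$$\gamma=G_{\mathcal S}(0).$$
We will see that $\gamma$ is the optimal convergence exponent per step. It has the following explicit bound.

**Proposition 2.2.** Under Assumption 2.1,
$$\frac1\gamma\le\frac12\prod_{i=1}^m\sqrt{\kappa_i}\ \prod_{i=1}^{m-1}\Big(\sqrt2\,\log\frac{64}{\kappa_ir_i}\Big).$$

*Proof.* See Appendix B.1. ∎

Let $\theta^*$ denote the minimizer of the loss $\mathcal L$.

**Assumption 2.3.** Each oracle call at $\theta$ uses fresh randomness and returns a vector $\hat g$ with
$$\mathbb E\hat g=\nabla\mathcal L(\theta),\qquad \mathbb E\|\hat g-\nabla\mathcal L(\theta)\|_{A^{-1}}^2\le\rho\|\theta-\theta^*\|_A^2+V.$$

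The noise may couple the eigenspaces of $A$ in any way. Sampling from data satisfies this assumption with $\rho$ independent of the scales.

**Proposition 2.4.** Let $\mathcal L(\theta)=\mathbb Ef(x^T\theta,y)$ with $0\le f''\le1$, where derivatives are taken in the first argument. Let $A=\mathbb Exx^T$, and suppose $\mathbb E(x^Tv)^4\le K\|v\|_A^4$ for all $v$. Then $\hat g=f'(x^T\theta,y)x$ satisfies Assumption 2.3 with
$$\rho=2Kd,\qquad V=2\,\mathbb E\big[f'(x^T\theta^*,y)^2\|x\|_{A^{-1}}^2\big].$$
Moreover, $\mathbb E\|xx^Tv-Av\|_{A^{-1}}^2\le Kd\|v\|_A^2$.

*Proof.* For an $A$-orthonormal basis $(v_j)$ we have $\|x\|_{A^{-1}}^2=\sum_j(x^Tv_j)^2$. By Cauchy–Schwarz, $\mathbb E[(x^Tv)^2\|x\|_{A^{-1}}^2]\le Kd\|v\|_A^2$. Bound each variance by the second moment, and use $|f'(x^T\theta,y)|\le|x^T(\theta-\theta^*)|+|f'(x^T\theta^*,y)|$. ∎

## 3 Multirate stochastic gradient descent

### 3.1 MrSGD for quadratic problems

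Consider $\mathcal L(\theta)=\frac12\theta^TA\theta-g^T\theta$. Fix $\tau\in(0,\frac12]$, the fraction of the exponent that we give up. The construction uses an absolute constant $R\ge e^{16}$, fixed in Appendix B.2.

**Levels.** Cut the intervals of $\mathcal S$ into closed *pieces* whose endpoint ratios lie in $[2,4]$. Put $b_1=\sigma_1$. Let $\mathcal S_k$ be the union of the pieces with right endpoint in $(b_k/R,b_k]$, and let $b_{k+1}$ be the largest remaining right endpoint. This produces *levels* $\mathcal S_1,\dots,\mathcal S_M$ with
$$[b_k/2,b_k]\subset\mathcal S_k\subset[b_k/(4R),b_k],\qquad \ell_k:=\log\frac{b_k}{b_{k+1}}\ge\log R\quad(k<M).$$

**Distribution of the learning rates.** Let $\mu_k$ be the equilibrium measure of $\mathcal S_1\cup\dots\cup\mathcal S_k$. Define
$$w_k=\frac\tau4\Big(\frac1{k^2}+\frac1{(M+1-k)^2}\Big),\qquad \nu=\sum_{k=1}^Mw_k\mu_k+\Big(1-\sum_{k=1}^Mw_k\Big)\mu_M.$$
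Note that $\sum_kw_k<\tau$. The inverse learning rates will be distributed according to $\nu$. The measure $\mu_M$ provides the rate $\gamma$, and the term $w_k\mu_k$ provides extra damping at level $k$.

Put $F_k=\nu((0,b_k])$ and $q_k=F_{k+1}/F_k$. Let $X_k:[0,1]\to\mathcal S_k$ be the quantile function of $\nu$ conditioned on $\mathcal S_k$.

**Order of the steps.** For integers $t\ge0$, define counters
$$N_1(t)=t,\qquad N_{k+1}(t)=\lfloor q_kN_k(t)\rfloor\quad(k<M).$$
The *level* $h(t)$ of step $t$ is the largest $k$ with $N_k(t)>N_k(t-1)$. Thus $N_k$ counts the steps of level at least $k$. We call $t$ a *checkpoint* if $h(t+1)=M$.

**Batch sizes.** For $k<M$, let $\phi_k(t)$ be the fractional part of $q_kN_k(t)$, and put
$$\psi_k(t)=\begin{cases}0,&\phi_k(t)<q_k,\\ \min\{\ell_k,\ \log R+\ell_k\phi_k(t)\},&\text{otherwise.}\end{cases}$$
Then define
$$\alpha_k(t)=\exp\Big(-\sum_{i<k}\psi_i(t)\Big),\qquad \beta_t=\sum_{k=1}^M4^{k-1}\alpha_k(t).$$
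The factor $\beta_t$ enlarges the batch at a large step and shortly after it.

> **Algorithm 1 (MrSGD).** Input: $\theta^0$, $\mathcal S$, $\tau$, and a real batch parameter $B>0$. For $t=1,2,\dots$:
>
> 1. If step $t$ is the $n$-th step of level $h$, set $\eta_t=1/X_h(u)$, where $u$ is the fractional part of $n(\sqrt5-1)/2$.
> 2. Let $\hat g_t$ be the average of $B_t=\lceil B\beta_t\rceil$ oracle calls at $\theta^{t-1}$.
> 3. Set $\theta^t=\theta^{t-1}-\eta_t\hat g_t$.

**Theorem 3.1.** There is a constant $C_\tau$, depending only on $\tau$, with the following property. Under Assumptions 2.1 and 2.3, if $B\ge C_\tau\rho$, then at every checkpoint $t$,
$$\mathbb E\|\theta^t-\theta^*\|_A^2\le C_\tau\Big(e^{-2(1-\tau)\gamma t}\|\theta^0-\theta^*\|_A^2+\frac VB\Big),\qquad \sum_{s=1}^tB_s\le(1+4B)t.$$
Every subinterval of $[0,\infty)$ of length $C/\gamma$ contains a checkpoint, where $C$ is absolute.

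*Proof.* See Appendix D.1. ∎

Taking $\tau=\frac12$ and $B=C_{1/2}(1+\rho)$ gives the following complexity bound.

**Corollary 3.2.** Let $V=0$ and $0<\varepsilon\le\frac12$. MrSGD reduces the expected excess loss by the factor $\varepsilon$ using
$$O\Big(\frac1\gamma\log\frac1\varepsilon\Big)\text{ steps}\qquad\text{and}\qquad O\Big(\frac{1+\rho}\gamma\log\frac1\varepsilon\Big)\text{ oracle calls}.$$
The implied constants are absolute. In particular, they do not depend on $m$.

We next show that both bounds are optimal. A *linear-span method* works in rounds. Its queries and its output lie in $\theta^0$ plus the span of the answers from earlier rounds. The coefficients may be adaptive and random, and memory is unrestricted. This class includes momentum and Krylov methods.

**Theorem 3.3.** Fix $\mathcal S$, $\rho\ge0$, and integers $T,n\ge1$. There are a quadratic loss with $\theta^*\neq\theta^0$ and an oracle, satisfying Assumptions 2.1 and 2.3 with $V=0$, for which the following holds. Every linear-span method using at most $T$ rounds and $n$ calls has an output $\hat\theta$ with
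$$\mathbb E\|\hat\theta-\theta^*\|_A^2\ge\exp\Big(-2\gamma\min\Big\{T,\frac n{1+\rho}\Big\}\Big)\|\theta^0-\theta^*\|_A^2.$$

*Proof.* See Appendix D.2. ∎

**Remark 3.4.** The lower bound concerns the oracle model, not algorithms that store and process raw data. The upper bound assumes exact arithmetic, and its constants are large and have not been optimized. As with MrGD, the error can be large between checkpoints.

#### 3.1.1 Comparison with existing methods

Table 1 considers least squares with exact labels, in the setting of Proposition 2.4. We take $m\ge2$, $\kappa_i=\kappa_c$ and $r_i=r$, and write $\ell=|\log r|$.

| Method | Steps | Samples |
|---|---|---|
| MrGD | $\kappa_c^m\ell^{m-1}\log\frac1\varepsilon$ | exact gradients only |
| AcBSLS, conjugate gradients | $\kappa_c^{m/2}\ell^{m-1}\log\frac1\varepsilon$ | exact gradients only |
| StochBSLS | $\kappa_c^m\ell^{m-1}\log\frac1\varepsilon$ | $Kd\,\kappa_c^{2m+1}\ell^{2m-2}(\ell+\log\frac1\varepsilon)\log^2\frac1\varepsilon$ |
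| **MrSGD** | $\kappa_c^{m/2}\ell^{m-1}\log\frac1\varepsilon$ | $Kd\,\kappa_c^{m/2}\ell^{m-1}\log\frac1\varepsilon$ |

*Table 1. Upper bounds, omitting factors that depend only on $m$. The MrGD entry includes its $O(\kappa_c\log\frac1\varepsilon)$ cycles.*

The batch size required by the StochBSLS theorem exceeds $Kd$ times its total number of steps, up to factors depending on $m$. The average batch size of MrSGD is $O(Kd)$. StochBSLS also assumes $\mathbb E[x_ix_k^2x_j]=0$ for $i\ne j$ in an eigenbasis of $A$, which we do not need.

### 3.2 MrSGD for convex problems

The convex theorem of He, Liu and Tsai assumes bounded iterates. Its estimate also contains an additive term, proportional to the coupling between scales, that does not decay. We give two results that have neither feature. The first uses Algorithm 1 unchanged.

**Proposition 3.5.** There is $c_\tau\in(0,1)$, depending only on $\tau$, such that the following holds. Let $A$ satisfy Assumption 2.1, and suppose that for all $\theta$,
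$$(1-\delta)A\preceq\nabla^2\mathcal L(\theta)\preceq(1+\delta)A,\qquad \delta\le c_\tau2^{-m}\prod_i\kappa_i^{-1/16}.$$
With exact gradients, Algorithm 1 satisfies $\|\theta^t-\theta^*\|_A\le C_\tau e^{-(1-\tau)\gamma t}\|\theta^0-\theta^*\|_A$ at every checkpoint.

*Proof.* See Appendix D.3. ∎

The admissible $\delta$ does not depend on the gaps. For losses far from quadratic, we use MrSGD inside an outer loop with growing batches, in the spirit of Frostig et al. (2015).

**Theorem 3.6.** Let Assumptions 2.1 and 2.3 hold, and let $Q^{-1}A\preceq\nabla^2\mathcal L\preceq A$ everywhere. Suppose a second oracle returns unbiased estimates of $Av$ whose mean squared $A^{-1}$-norm error is at most $\rho\|v\|_A^2$. Given $\varepsilon_0\ge\mathcal L(\theta^0)-\mathcal L(\theta^*)$ and $0<\varepsilon\le\varepsilon_0/2$, one can reach expected excess loss at most $\varepsilon$ with
$$O\Big((1+\rho)\,Q\Big(\frac1\gamma+Q^2\Big)\log\frac{\varepsilon_0}\varepsilon+\frac{Q^2V}\varepsilon\Big)$$
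calls to the two oracles, storing $O(1)$ vectors. The implied constants are absolute.

*Proof.* See Appendix D.4. ∎

By Proposition 2.4, the theorem covers all losses $\mathbb Ef(x^T\theta,y)$ with $Q^{-1}\le f''\le1$, however strongly the scales interact. For least squares with noisy labels it gives $O(Kd\,\gamma^{-1}\log(\varepsilon_0/\varepsilon)+V/\varepsilon)$ samples. The statistical term carries no spectral factor.

## 4 Conclusion

The benefit of a multiscale spectrum survives gradient sampling. With suitable learning rates and batch sizes, plain SGD is optimal among linear-span methods in both steps and samples, uniformly in the number of scales. We have not determined the best dependence on $\tau$ or on $Q$.

## A Notation and standard facts

The symbols $\lesssim$, $\asymp$ and $O(\cdot)$ hide absolute constants. In Appendix B these are independent of $R$. Afterwards $R$ is fixed and is absorbed into them. We write $\bar\gamma=(1-\tau)\gamma$ and $D=\log R$.

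**Green functions** (Ransford, 1995). Let $Y\subset(0,\infty)$ be a finite union of nondegenerate compact intervals. Its Green function $G_Y$ is continuous and subharmonic on $\mathbb C$, zero on $Y$, and positive and harmonic off $Y$. In terms of the equilibrium probability measure $\mu_Y$,
$$G_Y(z)=G_Y(0)+\int\log|1-z/x|\,d\mu_Y(x).\tag{1}$$
We use the following standard consequences.

- The density of $\mu_Y$ at an interior point $x$ is $\pi^{-1}\lim_{y\downarrow0}G_Y(x+\mathrm iy)/y$.
- We have $G_Y(z)\le G_Y(-|z|)$, and $G_Y\le G_Y(0)$ on $[0,\min Y]$.
- The difference of two Green functions is harmonic at infinity, and $G_Y$ decreases when $Y$ grows.
- The Green function of $[-1,1]$ is $\log|z+\sqrt{z^2-1}|$. Hence $G_{[a,\kappa a]}(0)=\log\frac{\sqrt\kappa+1}{\sqrt\kappa-1}$, and so $\gamma<2$.

**Positive harmonic functions.** If $u$ is positive and harmonic in the upper half-plane, its Poisson representation shows that
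$$y\mapsto u(x+\mathrm iy)/y\quad\text{is nonincreasing.}\tag{2}$$

**Equidistribution.** Let $u_1,\dots,u_n$ be the fractional parts of any $n$ consecutive multiples of $(\sqrt5-1)/2$. For $\Phi$ with total variation $\operatorname{TV}(\Phi)$ on $[0,1]$,
$$\Big|\sum_{j=1}^n\Phi(u_j)-n\int_0^1\Phi\Big|\lesssim\operatorname{TV}(\Phi)\log(2+n).\tag{3}$$
This is Koksma's inequality combined with the discrepancy bound for bounded partial quotients (Kuipers and Niederreiter, 1974, Chapter 2).

## B Estimates for the Green function

### B.1 Proof of Proposition 2.2

For the top interval, the Green function at $0$ is at least $2/\sqrt{\kappa_1}$. We add the other intervals in decreasing order. Let $Y$ be the current union and $p=\min Y$, so that $[p,2p]\subset Y$. Let $J=[a,b]$ be the next interval, with $\kappa=b/a\ge2$. It suffices to show
$$G_{Y\cup J}(0)\ge\frac{G_Y(0)}{\sqrt{2\kappa}\,\log(64p/b)}.\tag{4}$$

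The map $s(z)=\sqrt{(z-b)/(z-a)}$ sends the complement of $J$ in the Riemann sphere onto the right half-plane. It sends $0$ to $\sqrt\kappa$ and $[p,2p]$ to an interval $[s_1,s_2]\subset(0,1)$. We have $s_2^2\ge\frac12$ and
$$s_2-s_1\ge\frac{s_2^2-s_1^2}2=\frac{(b-a)p}{2(p-a)(2p-a)}\ge\frac b{8p}.$$
Let $\omega$ be the arcsine measure of $[s_1,s_2]$, and put
$$U(z)=\int\log\Big|\frac{s(z)+x}{s(z)-x}\Big|\,d\omega(x).$$
This function is continuous on the sphere, zero on $J$, and harmonic off $J\cup[p,2p]$. For $s\in[s_1,s_2]$ we have $\int\log|s-x|\,d\omega(x)=\log\frac{s_2-s_1}4$. The maximum principle therefore gives
$$U\le\log\frac8{s_2-s_1}\le U^*:=\log\frac{64p}b.$$
Also, $U(0)\ge\int 2x\kappa^{-1/2}\,d\omega(x)=(s_1+s_2)/\sqrt\kappa\ge1/\sqrt{2\kappa}$.

The function $G_Y-G_{Y\cup J}$ is zero on $Y$ and at most $G_Y(0)$ on $J$. By the maximum principle, it is everywhere at most $G_Y(0)(1-U/U^*)$. Evaluating at $0$ gives (4). ∎

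### B.2 The mass of each level

Let $G_j$ be the Green function of $\mathcal S_1\cup\dots\cup\mathcal S_j$, and put $\gamma_j=G_j(0)$. Thus $\gamma_M=\gamma$.

**Lemma B.1.** There is an absolute $c_0\ge1$ such that, for every choice of $R\ge4$:

(a) $c_0^{-1}\gamma_k\le F_k\le c_0\sqrt R\,\gamma_k$.

(b) $c_0^{-1}\ell_k\le1/q_k\le c_0\sqrt R\,\ell_k$ for $k<M$.

(c) If $\lambda\in\mathcal S_k$, $0<y\le1$ and $z=\lambda(1+\mathrm iy)$, then
$$\int\log|1-z/x|\,d\nu(x)\le-\bar\gamma-w_k\gamma_k+c_0\sqrt y\,F_k.$$

*Proof.* For $x\ge0$, put
$$H_j(x)=G_j(-x)=\gamma_j+\int\log(1+x/s)\,d\mu_j(s).$$
Applying (2) to $\zeta\mapsto G_j(a+\zeta^2)$ on the imaginary axis shows that
$$H_j(x)/\sqrt{x+a}\ \text{ is nonincreasing whenever }0\le a\le\min\mathcal S_j.\tag{5}$$

**Step 1: part (a).** Let $j\ge k$. The formula for $H_j$ gives $\mu_j((0,b_k])\log2\le H_j(b_k)-\gamma_j$.

Conversely, by (2), the density of $\mu_j$ at $x\in(b_k/2,b_k)$ is at least $G_j(x+\mathrm ib_k)/(\pi b_k)$. Harnack's inequality in the scale-invariant domain $\mathbb C\setminus[0,\infty)$ gives $G_j(x+\mathrm ib_k)\gtrsim H_j(b_k)$. Hence
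$$\mu_j((0,b_k])\asymp H_j(b_k)\asymp H_j(b_k)-\gamma_j.\tag{6}$$

We have $0\le G_k-G_j\le\gamma_k$ on $\mathcal S_1\cup\dots\cup\mathcal S_j$, and hence everywhere by the maximum principle. Thus $H_k(b_k)-\gamma_k\le H_j(b_k)\le H_k(b_k)$. By (6) with $j=k$, it follows that $H_j(b_k)\asymp H_k(b_k)$.

The measures $\mu_j$ with $j<k$ give no mass to $(0,b_k]$, and $\mu_M$ has weight at least $\frac12$ in $\nu$. Therefore
$$F_k\asymp\mu_j((0,b_k])\asymp H_j(b_k)\qquad(j\ge k).\tag{7}$$
Finally, (5) with $a=b_k/(4R)$ gives $\gamma_k\le H_k(b_k)\le\sqrt{1+4R}\,\gamma_k$. This proves (a).

**Step 2: part (b).** Write $H=H_M$. Since $\ell_k\,\mu_M((0,b_{k+1}])\le H(b_k)$, the lower bound follows from (7).

For the upper bound, put $a=b_k/(4R)$. Every $s\in\mathcal S$ satisfies $s\le b_{k+1}$ or $s\ge a$, and
$$\log\Big(1+\frac a{9s}\Big)\le\begin{cases}\log(1+b_{k+1}/s)+\ell_k,&s\le b_{k+1},\\[2pt] \log(1+a/s)/(9\log2),&s\ge a.\end{cases}$$
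Integrating gives
$$H(a/9)\le H(b_{k+1})+\ell_k\,\mu_M((0,b_{k+1}])+\frac{H(a)}{9\log2}.$$
By (5), $H(a)\le3H(a/9)$, so the last term is at most $\frac12H(a/9)$. Thus $H(a/9)\lesssim\ell_kF_{k+1}$. Using (5) again, $F_k\lesssim H(b_k)\le6\sqrt R\,H(a/9)$. This proves (b).

**Step 3: part (c).** For $j<k$, every $x$ in the support of $\mu_j$ satisfies $x\ge\lambda$. Hence $|1-z/x|^2\le1-2\lambda/x+2\lambda^2/x^2\le1$, and these measures contribute at most zero.

For $j\ge k$, the integral against $\mu_j$ is $G_j(z)-\gamma_j$, by (1). Let $J\subset\mathcal S_k$ be a piece containing $\lambda$. Its length is at least $\lambda/2$. The formula for the Green function of an interval shows that $z$ lies inside the ellipse $\{G_J=\log10\}$ and that $G_J(z)\lesssim\sqrt y$.

The points of this ellipse have modulus $O(b_k)$, so $G_j\lesssim F_k$ on it, by (5) and (7). Since $G_j$ is subharmonic and vanishes on $J$, the maximum principle gives
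$$G_j(z)\lesssim F_kG_J(z)\lesssim\sqrt y\,F_k.$$
Now sum with the weights of $\nu$. The terms $-\gamma_j$ contribute at most $-(1-\tau)\gamma-w_k\gamma_k$. ∎

We now fix $R=e^{16c_0}$. Then $c_0\log R/\sqrt R\le\frac12$. Part (b) and $\ell_k\ge\log R$ give
$$q_k\le\frac1{16},\qquad \ell_kq_k\le D,\qquad \frac{e^{-\ell_k}}{q_k}\le\frac12,\qquad \frac1{R\,\ell_kq_k}\le\frac12.\tag{8}$$

## C Properties of the schedule

### C.1 Counters and envelopes

Since $F_{k+1}t-N_{k+1}(t)=q_k(F_kt-N_k(t))+\phi_k(t)$ and $F_1=1$, induction gives
$$0\le F_kt-N_k(t)\le2.\tag{9}$$
By (8), $\psi_k$ is a nondecreasing function of $\phi_k$ with $|\psi_k-\ell_k\phi_k|\le D$.

Suppose step $t$ has level $h$. It acts on the $\psi_k$ as follows.

- For $k<h$, we have $\phi_k(t-1)\ge1-q_k$ and $\phi_k(t)<q_k$. Thus $\psi_k(t-1)=\ell_k$ and $\psi_k(t)=0$.
- If $h<M$, then $\phi_h$ increases by $q_h$, so $\Delta_t:=\psi_h(t)-\psi_h(t-1)$ lies in $[0,3D]$. If $h=M$, put $\Delta_t=0$.
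- For $k>h$, $\psi_k$ does not change.

Define the *envelopes*
$$W_k(t)=\exp\sum_{i=k}^{M-1}\big(\ell_i-\psi_i(t)\big).$$
They will track the temporary growth of the error at level $k$. They satisfy
$$1\le W_k\le W_1,\qquad W_k(0)=\frac{b_k}{b_M},\qquad \frac{W_1(t)}{W_k(t)}=\frac{b_1}{b_k}\alpha_k(t),\tag{10}$$
and $W_1(t)=1$ at checkpoints. At a step of level $h$,
$$\frac{W_k(t)}{W_k(t-1)}=\begin{cases}(b_k/b_h)e^{-\Delta_t},&h\ge k,\\1,&h<k.\end{cases}\tag{11}$$

### C.2 Products of consecutive steps

Put $P_{s,t}(\lambda)=\prod_{s<u\le t}(1-\eta_u\lambda)$ and $c_1=1/(4c_0\sqrt R)$. The next lemma is the central estimate. Once the envelope is factored out, the remaining prefactor does not depend on the gaps.

**Lemma C.1.** For $\lambda\in\mathcal S_k$ and $0\le s\le t$,
$$|P_{s,t}(\lambda)|\le\Gamma_k\,\frac{W_k(t)}{W_k(s)}\,e^{-(\bar\gamma+c_1w_kF_k)(t-s)},\qquad \Gamma_k=\exp\big(C\log^3(1/w_k)\big),$$
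where $C$ is absolute.

*Proof.* Put $n=t-s$, $x_u=1/\eta_u$ and $\Lambda=\log(1/w_k)\ge1$. Take $z=\lambda(1+\mathrm iy)$ with $\sqrt y=w_k/(2c_0^2\sqrt R)$. Then $|1-\lambda/x|\le|1-z/x|$ for all $x>0$. By Lemma B.1(a) and (c),
$$\int\log|1-z/x|\,d\nu(x)\le-\bar\gamma-2c_1w_kF_k.\tag{12}$$

**Step 1: remove the large factors.** For $x\in[b_h/(4R),b_h]$, put
$$\Phi_h(x)=\log|1-z/x|-\log\max\{1,b_k/b_h\}.$$
We claim that
$$\sup|\Phi_h|+\operatorname{TV}(\Phi_h)\lesssim\Lambda\min\{1,b_k/b_h\}.\tag{13}$$

Suppose first that $b_h\le16Rb_k$. Then
$$\Phi_h(x)=\log\frac{|x-z|}{b_k}+\log\frac{\min\{b_h,b_k\}}x.$$
The second term is monotone and $O(1)$. The first has at most two monotone pieces, and $y/(4R)\le|x-z|/b_k\le17R$. This gives (13).

If instead $b_h>16Rb_k$, then $x\ge2|z|$. Hence $|\Phi_h(x)|\le2|z|/x$ and $|\Phi_h'(x)|\le2|z|/x^2$, which again gives (13).

With the convention $\ell_MF_{M+1}=0$, define
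$$Z_h=\sum_{\substack{s<u\le t\\h(u)=h}}\big(\Phi_h(x_u)+\mathbf 1_{h\ge k}\Delta_u\big),\qquad \bar Z_h=\int_{\mathcal S_h}\Phi_h\,d\nu+\mathbf 1_{h\ge k}\,\ell_hF_{h+1}.$$
By (11) and the identity $\sum_{h>k}\nu(\mathcal S_h)\log(b_k/b_h)=\sum_{h\ge k}\ell_hF_{h+1}$,
$$\sum_hZ_h=\log\Big(|P_{s,t}(z)|\frac{W_k(s)}{W_k(t)}\Big),\qquad \sum_h\bar Z_h=\int\log|1-z/x|\,d\nu.\tag{14}$$

**Step 2: the error at one level.** By (9), the number of level-$h$ steps in $(s,t]$ differs from $n\nu(\mathcal S_h)$ by at most 4. We apply (3) to $\Phi_h\circ X_h$, whose total variation is at most that of $\Phi_h$.

For $k\le h<M$, we also need the sum of the $\Delta_u$. The quantity $\psi_h$ drops by exactly $\ell_h$ at each step of level above $h$. Therefore
$$\begin{aligned}\sum_{\substack{s<u\le t\\h(u)=h}}\Delta_u&=\psi_h(t)-\psi_h(s)+\ell_h\big(N_{h+1}(t)-N_{h+1}(s)\big)\\&=\ell_hq_h\big(N_h(t)-N_h(s)\big)+O(1)\\&=n\,\ell_hF_{h+1}+O(1).\end{aligned}$$
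The second line uses $|\psi_h-\ell_h\phi_h|\le D$ and $\phi_h+N_{h+1}=q_hN_h$. The third uses (9) and $\ell_hq_h\le D$. Together with (13), this gives, for every $h$,
$$|Z_h-n\bar Z_h|\lesssim\Lambda\min\{1,b_k/b_h\}\log(2+nF_h).\tag{15}$$

**Step 3: sum over the levels.** Put $\chi=nF_k$. There are three ranges.

- *Levels $h<k$.* By (8), $F_h/F_k\le b_h/b_k$. Also $b_h/b_k\ge R^{k-h}$. The bounds (15) therefore sum to $O(\Lambda\log(2+\chi))$.
- *Levels $h\ge k$ with $nF_h\ge1$.* Since $q_h\le\frac1{16}$, there are $O(\log(2+\chi))$ of them. They contribute $O(\Lambda\log^2(2+\chi))$.
- *Levels $h\ge k$ with $nF_h<1$.* By (9), these levels together have at most three steps in $(s,t]$, and each step contributes $O(\Lambda)$. By (8) and (13), $n|\bar Z_h|\lesssim\Lambda nF_h$, and these terms sum to $O(\Lambda)$.

Combining this with (12) and (14),
$$\log\Big(|P_{s,t}(\lambda)|\frac{W_k(s)}{W_k(t)}\Big)\le-\bar\gamma n-2c_1w_k\chi+C'\Lambda\log^2(2+\chi)$$
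for an absolute constant $C'$.

It remains to bound $C'\Lambda\log^2(2+\chi)-c_1w_k\chi$ above by $O(\Lambda^3)$. This is immediate if $\chi\le w_k^{-4}$. Otherwise $\Lambda\le\log\chi$ and $w_k\chi\ge\chi^{3/4}$, so the expression is at most an absolute constant. ∎

### C.3 The batch sizes

**Lemma C.2.** For all $k$ and $t$,
$$\sum_{s=0}^t\alpha_k(s)\,e^{-c_1w_kF_k(t-s)}\lesssim\frac{2^k}{w_k}.$$
At every checkpoint $t$, we have $\sum_{s=1}^t\beta_s\le4t$.

*Proof.* Call a set $\{s\ge0:N_k(s)=n\}$ a *$k$-period*. We first show that $\alpha_k$ sums to at most $2^{k-1}$ over any $k$-period. A 1-period is a single time and $\alpha_1=1$, so this holds for $k=1$.

A $(k+1)$-period is a union of consecutive $k$-periods. On these, $\phi_k$ takes the constant values $\phi,\phi+q_k,\phi+2q_k,\dots$, all below 1, where $0\le\phi<q_k$. By (8), the corresponding values of $e^{-\psi_k}$ sum to at most
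$$1+\sum_{1\le j\le1/q_k}\Big(e^{-\ell_k}+\frac{e^{-j\ell_kq_k}}R\Big)\le1+\frac{e^{-\ell_k}}{q_k}+\frac1{R\,\ell_kq_k}\le2.$$
Since $\alpha_{k+1}=\alpha_ke^{-\psi_k}$, the claim follows by induction.

For the first assertion, group the times $s$ by $j=N_k(t)-N_k(s)$. By (9), $F_k(t-s)\ge j-2$. The sum is thus at most $2^{k-1}\sum_{j\ge0}e^{-c_1w_k(j-2)}\lesssim2^k/w_k$.

For the second, let $t\ge1$ be a checkpoint. The number of $k$-periods meeting $[0,t]$ is $N_k(t)+1=N_k(t+1)\le16^{1-k}(t+1)$. Hence
$$\sum_{s=1}^t\beta_s\le(t+1)\sum_k4^{k-1}2^{k-1}16^{1-k}\le2(t+1)\le4t.\qquad∎$$

## D Proofs of the convergence properties

### D.1 Proof of Theorem 3.1 (quadratic problems)

The bound on $\sum_sB_s$ follows from Lemma C.2. By (9), any $\lceil3/F_M\rceil$ consecutive steps include one of level $M$. Since $F_M\ge\gamma/c_0$ and $\gamma<2$, this proves the claim about the spacing of checkpoints.

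Put $e_t=\theta^t-\theta^*$ and $\xi_t=\hat g_t-Ae_{t-1}$. Then
$$e_t=P_{0,t}(A)e_0-\sum_{s=1}^t\eta_sP_{s,t}(A)\xi_s.\tag{16}$$
For any polynomial $P$, we have $\|P(A)\xi\|_A\le\max_{\lambda\in\mathcal S}|\lambda P(\lambda)|\,\|\xi\|_{A^{-1}}$.

**Step 1: normalize by the envelope.** Let $\lambda\in\mathcal S_k$. By Lemma C.1 and (10),
$$\frac{|P_{0,t}(\lambda)|}{W_1(t)}\le\Gamma_kR^{k-M}e^{-\bar\gamma t}\le C'_\tau e^{-\bar\gamma t}.\tag{17}$$
Here $C'_\tau$ depends only on $\tau$. Indeed, $w_k\ge\tau/(4(M+1-k)^2)$, so $\Gamma_k$ grows subexponentially in $M-k$.

If step $s$ has level $h$, then $\eta_s\lambda\le4Rb_k/b_h$. By (11), $W_1(s-1)\le R^3(b_h/b_1)W_1(s)$. Lemma C.1 and (10) now give
$$\eta_s\lambda|P_{s,t}(\lambda)|\,\frac{W_1(s-1)}{W_1(t)}\le4R^4\,\Gamma_k\,\alpha_k(s)\,e^{-(\bar\gamma+c_1w_kF_k)(t-s)}.\tag{18}$$
All the ratios of scales have cancelled.

**Step 2: bound the total effect of the noise.** The $\xi_s$ are martingale differences, and
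$$\mathbb E\|\xi_s\|_{A^{-1}}^2\le\frac{\rho\,\mathbb E\|e_{s-1}\|_A^2+V}{B_s}.$$
The matrices in (16) are deterministic, so the cross terms in $\mathbb E\|e_t\|_A^2$ vanish.

Put $v_t=\mathbb E\|e_t\|_A^2/W_1(t)^2$. Apply (17) and (18), bounding the maximum over $k$ by a sum. Since $B_s\ge B\,4^{k-1}\alpha_k(s)$ for every $k$, and $W_1\ge1$, we obtain
$$v_t\le(C'_\tau)^2e^{-2\bar\gamma t}\|e_0\|_A^2+\frac1B\sum_{s=1}^ta_{t,s}\,e^{-2\bar\gamma(t-s)}(\rho v_{s-1}+V),\tag{19}$$
where
$$a_{t,s}=16R^8\sum_k\Gamma_k^2\,4^{1-k}\alpha_k(s)\,e^{-c_1w_kF_k(t-s)}.$$
By Lemma C.2 and $w_k\ge\tau/(4k^2)$,
$$\sum_{s=1}^ta_{t,s}\lesssim\sum_{k=1}^\infty2^{-k}\,\frac{k^2}\tau\exp\Big(2C\log^3\frac{4k^2}\tau\Big)<\infty.$$
Choose $\Omega\ge\max\{1,(C'_\tau)^2\}$, depending only on $\tau$, that bounds these sums for all $t$.

**Step 3: induction.** Suppose $B\ge2e^4\Omega\rho$. We claim that
$$v_t\le2\Omega\Big(e^{-2\bar\gamma t}\|e_0\|_A^2+\frac VB\Big).$$
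This holds at $t=0$. Assume it at all earlier times. Since $e^{2\bar\gamma}\le e^4$, (19) gives
$$v_t\le\Big(\Omega+\frac{2e^4\Omega^2\rho}B\Big)\Big(e^{-2\bar\gamma t}\|e_0\|_A^2+\frac VB\Big),$$
and the first factor is at most $2\Omega$. At checkpoints $W_1(t)=1$, so the theorem holds with $C_\tau=2e^4\Omega$. ∎

### D.2 Proof of Theorem 3.3 (lower bound)

We combine the classical Bernstein–Walsh argument with an oracle that is only occasionally informative, a device used by Arjevani et al. (2023).

Let $\omega$ be the harmonic measure at $0$ of the complement of $\mathcal S$ in the Riemann sphere. Let $P$ be a real polynomial of degree at most $j$ with $P(0)=1$. The function $\log|P|-jG_{\mathcal S}$ is subharmonic and bounded above on that complement. Hence $-j\gamma\le\int\log|P|\,d\omega$, and Jensen's inequality gives
$$\int P^2\,d\omega\ge e^{-2j\gamma}.$$

By Carathéodory's theorem, there is a finitely supported probability measure $\sum_ip_i\delta_{\lambda_i}$ on $\mathcal S$ with the same moments as $\omega$ up to order $2T$. Take $A=\operatorname{diag}(\lambda_i)$, and choose $\theta^*$ so that $e_0=\theta^0-\theta^*=(\sqrt{p_i/\lambda_i})_i$. Then $\|e_0\|_A=1$, and $\|P(A)e_0\|_A^2\ge e^{-2j\gamma}$ for all such $P$ with $j\le T$.

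The oracle returns $(1+\rho)\nabla\mathcal L(\theta)$ with probability $1/(1+\rho)$, and zero otherwise. It is unbiased, and its variance in the $A^{-1}$ norm is exactly $\rho\|\theta-\theta^*\|_A^2$.

Let $J$ be the number of rounds containing a nonzero answer. By induction on the rounds, $\hat\theta-\theta^*=P(A)e_0$ for some $P$ with $P(0)=1$ and $\deg P\le J\le T$. Moreover, $\mathbb EJ\le\min\{T,n/(1+\rho)\}$. Thus
$$\mathbb E\|\hat\theta-\theta^*\|_A^2\ge\mathbb Ee^{-2\gamma J}\ge e^{-2\gamma\,\mathbb EJ},$$
which proves the theorem. ∎

### D.3 Proof of Proposition 3.5 (perturbed quadratic problems)

Identity (16) holds with $\xi_s=\nabla\mathcal L(\theta^{s-1})-Ae_{s-1}$. Integrating the Hessian along the segment from $\theta^*$ gives $\|\xi_s\|_{A^{-1}}\le\delta\|e_{s-1}\|_A$.

Put $v_t=\|e_t\|_A/W_1(t)$. The triangle inequality, (17) and (18) give
$$v_t\le C'_\tau e^{-\bar\gamma t}\|e_0\|_A+\delta\sum_{s=1}^ta'_{t,s}e^{-\bar\gamma(t-s)}v_{s-1},$$
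where $a'_{t,s}=4R^4\sum_k\Gamma_k\alpha_k(s)e^{-c_1w_kF_k(t-s)}$. By Lemma C.2 and $w_k\ge\tau/(4(M+1-k)^2)$,
$$\sum_sa'_{t,s}\le C''_\tau2^M$$
for a constant $C''_\tau\ge1$ depending only on $\tau$.

The $i$-th interval of $\mathcal S$ contains at most $1+\log\kappa_i/\log R$ of the points $b_k$. Hence $2^M\le2^m\prod_i\kappa_i^{1/16}$. With $c_\tau=1/(2e^2C''_\tau)$, induction gives $v_t\le2C'_\tau e^{-\bar\gamma t}\|e_0\|_A$. Since $2C'_\tau\le C_\tau$ and $W_1=1$ at checkpoints, the proposition follows. ∎

### D.4 Proof of Theorem 3.6 (convex problems)

Put $\varepsilon_j=\varepsilon_0(1-\frac1{4Q})^j$. At outer iteration $j$, with current point $\theta$, let $\hat g$ be the average of
$$n_j=1+\lfloor6Q^2\rho+8QV/\varepsilon_j\rfloor$$
gradient calls. Run MrSGD on $v\mapsto\frac12v^TAv-\hat g^Tv$, starting from $0$ and using the second oracle. With its output $v$, set $\theta^+=\theta-v$.

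**Step 1: the inner problem.** Condition on $\hat g$, and put $v^*=A^{-1}\hat g$. Since $\|v\|_A^2\le2\|v-v^*\|_A^2+2\|v^*\|_A^2$, the inner problem satisfies Assumption 2.3 with parameters $2\rho$ and $2\rho\|v^*\|_A^2$.

Take $\tau=\frac12$ and $B=64C_{1/2}(1+\rho)$. Stop at the first checkpoint with $C_{1/2}e^{-\gamma t}\le\frac1{32}$. By Theorem 3.1, this uses $O((1+\rho)/\gamma)$ calls and gives
$$\mathbb E\|v-v^*\|_A^2\le\tfrac1{16}\|v^*\|_A^2.$$

**Step 2: the outer iteration.** Now condition only on $\theta$. Put $p=A^{-1}\nabla\mathcal L(\theta)$ and $\mathcal E=\mathcal L(\theta)-\mathcal L(\theta^*)$, and define $\mathcal E^+$ likewise for $\theta^+$. Strong convexity gives $\|p\|_A^2\ge2\mathcal E/Q$ and $\|\theta-\theta^*\|_A^2\le2Q\mathcal E$. Hence
$$Y:=\mathbb E\|v^*-p\|_A^2\le\frac{2Q\rho\,\mathcal E+V}{n_j}.$$
Since $\mathbb Ev^*=p$, Step 1 gives $\mathbb E\|v-p\|_A^2\le\frac18(\|p\|_A^2+Y)+2Y$. The bound $\nabla^2\mathcal L\preceq A$ gives
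$$\mathcal L(\theta^+)\le\mathcal L(\theta)-\tfrac12\|p\|_A^2+\tfrac12\|v-p\|_A^2.$$
Therefore
$$\mathbb E\mathcal E^+\le\mathcal E-\tfrac7{16}\|p\|_A^2+\tfrac{17}{16}Y\le\Big(1-\frac1{2Q}\Big)\mathcal E+\frac{\varepsilon_j}{4Q}.$$
By induction, the expected excess loss after $j$ outer iterations is at most $\varepsilon_j$.

Stop at the first $J$ with $\varepsilon_J\le\varepsilon$. Then $J\le\lceil4Q\log(\varepsilon_0/\varepsilon)\rceil$ and $\sum_{j<J}1/\varepsilon_j\le4Q/\varepsilon$. Adding the $n_j$ and the costs of the $J$ inner runs gives the stated bound. ∎
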